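# Generalization ability after refitting: a sharp threshold for cross-validation with an arbitrary penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the last step of $K$-fold cross-validation, in which the tuned model is estimated again on the whole sample. We consider least squares under a Gaussian design of any dimension and covariance. The penalty may be any function, convex or not, that is nondecreasing along rays or has a bounded domain. Whether refitting is safe depends on one observable number, the ratio of the training error to the cross-validation error. If the ratio is at least $0.0891$, refitting at the selected level of the penalty preserves the consistency and the rate of the best training estimates, up to a logarithmic remainder divided by $n$. We find the exact worst-case leading constant. It is below $1.3$ when the ratio is at least $1/4$ and tends to one as the ratio tends to one. For every $K$, we also find the exact threshold below which all $K$ training estimates can be consistent while the refitted estimate is not. These thresholds converge to $0.08905\ldots$ as $K\to\infty$. As applications, we obtain oracle inequalities with leading constant $1+\varepsilon$ in both the $n\geqslant p$ and $n<p$ cases.

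## 1 Introduction

Penalized regression is usually carried out in two stages. Cross-validation chooses the amount of regularization, and the model is then estimated again on the whole sample. The first stage measures the **generalization ability** (GA) of $K$ estimates, each computed on part of the data. All $K$ are then discarded. The estimate that is reported has never been tested on new data, and with a nonconvex penalty it need not be close to any estimate that has. In this paper, we ask when it inherits their GA.

Xu, Hong and Fisher (2016) proposed a single analysis of all penalized regressions, based on comparing the empirical training error (eTE) with the empirical generalization error (eGE). Their bounds concern the estimates computed on the training sets. For $n<p$ they treat only the lasso, under a restricted eigenvalue condition. We show that the comparison they proposed also governs the refitted estimate, in every dimension and without convexity. The ratio eTE/eGE determines exactly how much GA can be lost in refitting.

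### 1.1 Existing approaches to the refitting step

Consider the linear regression $Y=X\beta+u$ with $X\in\mathbb R^{n\times p}$, and the problem
$$\min_b\ \|Y-Xb\|_2^2\quad\text{subject to}\quad \mathrm{Pen}(b)\leqslant c. \tag{1}$$
We call $c$ the **level** of the penalty. The choice $\mathrm{Pen}(b)=\|b\|_1$ is the original form of the lasso (Tibshirani, 1996). The choice $\|b\|_\gamma$ gives bridge regression, and $\|b\|_0$ gives best subset selection with subset size $c$. Algorithm 1 describes the tuning.

**Algorithm 1: Penalized regression under cross-validation with refitting**

1. Fix a grid of $M$ levels. Partition the sample into $K\geqslant2$ folds of equal size.
2. For each fold $q$ and each level $c$, solve (1) on the data outside fold $q$. Call the solution $b_c^q$.
3. Compute the mean squared prediction error of $b_c^q$ on fold $q$. Let $\hat c$ minimize its average over $q$.
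4. Solve (1) on the whole sample at level $\hat c$. Call the solution $b_{pen}$.

Steps 1–3 are well understood. The selected training estimates are nearly as good as the best ones on the grid (van der Vaart, Dudoit and van der Laan, 2006; Arlot and Celisse, 2010). Step 4 is harder, because more data can make least squares worse (Nakkiran et al., 2021). Lecué and Mitchell (2012) cover it by assuming that the estimator is stable.

Other results use the structure of a particular convex penalty. Chatterjee and Jafarov (2015), Homrighausen and McDonald (2017), Chetverikov, Liao and Chernozhukov (2021) and Miolane and Montanari (2021) study the cross-validated lasso. Liu and Dobriban (2020) and Zhu and Jiang (2027) study how the ridge and lasso multipliers should change at the refit. For convex constraints and Gaussian designs, the risk can be computed by Gaussian comparison (Thrampoulidis, Oymak and Hassibi, 2015; Han, 2023).

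For nonconvex penalties, She and Tran (2019) observe that different folds may fit unrelated models, and they propose changing the procedure. We know of no published oracle inequality for step 4 with a general nonconvex penalty that does not assume stability.

### 1.2 Major results and contribution

Let $\hat\omega^2$ denote the ratio eTE/eGE at the selected level, and let
$$\omega_*=\max_{0<v<1}\Big\{\frac{1-v}{\log(1/v)}-v\Big\}=0.29842\ldots,\qquad \omega_*^2=0.08905\ldots$$

The **first contribution** is an oracle inequality for the refitted estimate (Theorems 1 and 2). Suppose some level gives consistent training estimates and $\hat\omega\geqslant\omega>\omega_K$, where $\omega_K\leqslant\omega_*$ is defined in Section 2. Then the excess error of $b_{pen}$ is at most $(1+\varepsilon)/\kappa_K(\omega)$ times that of the best training estimates, plus $O(\log(nM)/n)$. The function $\kappa_K$ is explicit. We assume no convexity, sparsity, stability or eigenvalue condition, and no bound on $p$.

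The **second contribution** is to show that, for every $K$, neither the threshold $\omega_K$ nor the constant $1/\kappa_K(\omega)$ can be improved (Theorem 3). We also show that carrying over the Lagrange multiplier in place of the level can fail at every ratio below one.

The **third contribution** is to remove the condition on $\hat\omega$ in the usual settings (Corollaries 1 and 2). In particular, cross-validated best subset selection attains the rate $s\log(ep/s)/n$ for every covariance matrix, under a mild growth condition.

Section 2 derives bounds on how fast the training error grows with the sample size. Section 3 applies them to penalized regression. Section 4 gives the worst cases and Section 5 concludes. Appendix 1 states the published results that we use and contains all proofs.

## 2 The training error and bounds for its growth with the sample size

### 2.1 Training error, generalization error and assumptions

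Write $\|\cdot\|$ for the Euclidean norm and $\|b\|_\Sigma^2=b^T\Sigma b$. The penalty is a function $\mathrm{Pen}:\mathbb R^p\to[0,\infty]$, and levels are finite.

**Assumptions**

- **A1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors.
- **A2.** The errors $u_i$ are i.i.d. and independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.
- **A3.** For a constant $R$, we have $\|\beta\|_\Sigma\leqslant R\sigma$, and at least one of the following holds:
  - (a) $\mathrm{Pen}(zb)\leqslant\mathrm{Pen}(b)$ for all $b$ and all $z\in[0,1]$;
  - (b) $\|b\|_\Sigma\leqslant R\sigma$ whenever $\mathrm{Pen}(b)<\infty$.

Limits are taken as $n\to\infty$ with $K$, $R$ and the law of $u_i/\sigma$ fixed. The dimension, $\Sigma$, $\beta$, the penalty and the grid may change arbitrarily with $n$. The matrix $\Sigma$ may be singular, and the errors need only two moments.

A3(a) covers every norm, every bridge penalty, best subset selection, SCAD, MCP and matrix rank. A3(b) allows any function at all on a bounded parameter space. We assume that the minimizers in Algorithm 1 exist and that each is a measurable function of the data used to compute it.

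**Definition 1 (Errors).** Let $m=n(K-1)/K$ be the size of a training set, and put $a=\sqrt{1-1/K}$.

1. The **excess error** of $b$ is $\mathcal E(b)=\|b-\beta\|_\Sigma^2/\sigma^2$. Its population prediction error is $\sigma^2(1+\mathcal E(b))$.
2. $\mathrm{eTE}_q(c)$ is the mean squared residual of $b_c^q$ on its training set.
3. $\mathrm{eGE}(c)$ is the mean squared residual of $b_c^q$ on fold $q$, averaged over $q$.

### 2.2 The threshold and the constant

In the rest of this section, $K>1$ may be any real number, so that $a$ ranges over $(0,1)$.

**Definition 2 (Threshold and constant).** Let $t>0$, $\rho_t=\sqrt{1+t^2}$ and $0<\omega\leqslant1$. Put $\Lambda(v)=\log(1/v)/(1-v)$, with $\Lambda(1)=1$.

1. (*Rate function*) For $0<\ell\leqslant\rho_t$, let $v\in(0,1]$ solve $v^2+t^2v=\ell^2$, and set
$$I_t(\ell)=\frac{(1-v)^2}{2t^2}+\frac{\log(1/v)-1+v}{2}.$$
This function decreases strictly from $\infty$ to $0$.
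2. (*Slowest growth*) Set $G(t,\omega)=I_t^{-1}\big(a^2I_t(\omega)\big)-a\omega$.
3. (*Threshold*) Set $\omega_K=\sup\{\omega\in(0,1]:G(t,\omega)<1-a\text{ for some }t>0\}$, with $\sup\emptyset=0$.
4. (*Constant*) Set
$$\kappa(\omega)=2\Lambda(\omega)-\frac1\omega,\qquad \kappa_K(\omega)=\frac1{1-a}\int_a^1\kappa\Big(1-\frac{a(1-\omega)}r\Big)\,dr .$$

These quantities have a simple meaning. Given the errors, a fixed $b$ with $\mathcal E(b)=t^2$ has training error below $\ell^2\sigma^2$ on $k$ observations with probability about $e^{-kI_t(\ell)}$. Take just enough independent such candidates for the best one to reach $\omega^2\sigma^2$ on $m$ observations. The smallest residual norm then grows by about $\sigma\sqrt n\,G(t,\omega)$ as the sample grows from $m$ to $n$.

**Lemma 1 (Properties of the threshold and the constant).** *Let $0<\omega\leqslant1$.*

1. *$G$ is continuous, is strictly increasing in $\omega$, and tends to $\infty$ as $t\to\infty$. As $t\to0$,*
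$$G(t,\omega)=(1-a)\big(1+\tfrac12\kappa_K(\omega)t^2\big)+o(t^2). \tag{2}$$
2. *$\kappa_K$ is continuous and strictly increasing, and $\kappa(\omega)\leqslant\kappa_K(\omega)\leqslant\kappa_K(1)=1$.*
3. *$1-(1-\omega_*)/a\leqslant\omega_K\leqslant\omega_*$. Hence $\omega_K>0$ for $K\geqslant2$, and $\omega_K\to\omega_*$ as $K\to\infty$.*
4. *If $\omega>\omega_K$, then $\kappa_K(\omega)>0$ and $G(t,\omega)>1-a$ for all $t>0$.*

### 2.3 Bounds for the growth of the training error

Let $Z_k$ be a standard Gaussian matrix with $k$ rows, $g$ a standard Gaussian vector and $e_1$ the first coordinate vector. For a nonempty bounded set $T$, define
$$L_k(T,s)=\inf_{h\in T}\|se_1-Z_kh\|,\qquad D_k(T,s)=\mathbb E L_k(T,s),\qquad w(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle .$$
By rotation invariance, $D_k(T,s)$ is the expected residual norm when any fixed vector of length $s$ is fitted over $T$.

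In the next two propositions, $m/n\to a^2$ and $s_k/\sqrt k\to1$ for $k=m,n$. The set $T=T_n$ is an arbitrary nonempty subset of the sphere of radius $t_n$ about the origin, in any finite dimension. We write $D_k=D_k(T,s_k)$.

**Proposition 1 (Growth at a fixed distance from $\beta$).** *If $t_n\to t\in(0,\infty)$, then*
$$\limsup\frac{D_n-D_m}{\sqrt n}\leqslant(1-a)\rho_t .$$
*If also $\liminf D_m/\sqrt m\geqslant\omega\in(0,1]$, then*
$$\liminf\frac{D_n-D_m}{\sqrt n}\geqslant G(t,\omega).$$

**Proposition 2 (Growth at a vanishing distance from $\beta$).** *Suppose $t_n\to0$, $t_n\sqrt n\to\infty$ and $\liminf D_m/\sqrt m\geqslant\omega\in(0,1]$. Then*
$$\kappa_K(\omega)-o(1)\ \leqslant\ \frac{D_n-D_m-(s_n-s_m)}{\tfrac12(1-a)\,t_n^2\sqrt n}\ \leqslant\ 1+o(1).$$

We make two comments on the propositions.

- (*Roles*) Proposition 1 is enough for consistency. Its error term $o(\sqrt n)$ is too large to compare two consistent estimates. Proposition 2 reaches almost down to the parametric scale and yields the rates and constants.
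- (*Method*) For Proposition 1 we add one observation at a time, in the spirit of the cavity method of Aizenman, Sims and Starr (2003). The ultrametricity theorem of Panchenko (2013a) reduces the cost of an observation to a one-dimensional variational problem. Its minimizer is the independent-candidate model above, which is the random energy model of Derrida (1981). The majorizing measure theorem extends the result to sets of any size. Proposition 2 follows by a rotation that magnifies a small sphere.

## 3 Properties of refitted penalized regression

### 3.1 Schematics

Following the localization idea of Chatterjee (2014), we cut the feasible set of (1) into thin shells around $\beta$. The estimate lies in the shell with the smallest residual norm. When data are added, a distant shell can overtake a near one only if its residual norm grows more slowly.

Let $t_1^2$ and $t_2^2$ be the excess errors before and after refitting. By Section 2, overtaking requires approximately
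$$G(t_2,\omega)\leqslant(1-a)\sqrt{1+t_1^2}.$$
If $\omega>\omega_K$ and $t_1$ is small, this forces $t_2$ to be small. Expansion (2) then gives $\kappa_K(\omega)t_2^2\leqslant t_1^2$ to first order. The argument never requires the two estimates to be close to each other.

### 3.2 Main results for refitted estimates

**Theorem 1 (Upper bound for the excess error after refitting).** *Assume A1 to A3, and fix $\omega\in(\omega_K,1]$ and $\varepsilon>0$. There are $\delta,C>0$, depending only on $(K,R,\omega,\varepsilon)$, such that the following holds with probability tending to one, simultaneously for all levels $c$.*

*Let $b_{train}$ and $b_{full}$ be any solutions of (1) at level $c$ on the first $m$ observations and on all $n$ observations, respectively. If the eTE of $b_{train}$ is at least $\omega^2\sigma^2$ and $\mathcal E(b_{train})\leqslant\delta$, then*
$$\mathcal E(b_{full})\leqslant\frac{1+\varepsilon}{\kappa_K(\omega)}\,\mathcal E(b_{train})+C\,\frac{\log n}{n}.$$

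To apply Theorem 1 to Algorithm 1, define
$$\hat\omega^2=\frac{\min_q\mathrm{eTE}_q(\hat c)}{\mathrm{eGE}(\hat c)},\qquad \mathcal E^*=\min_{c\in\text{grid}}\frac1K\sum_{q=1}^K\mathcal E(b_c^q),\qquad \nu=\frac{\log(nM)}n .$$

**Theorem 2 (Oracle inequality under cross-validation).** *Assume A1 to A3, $\nu\to0$, and $\mathcal E^*\to0$ in probability. For every $\omega\in(\omega_K,1]$ and $\varepsilon>0$, there is $C=C(K,R,\omega,\varepsilon)$ such that*
$$\mathrm P\Big\{\hat\omega\geqslant\omega\ \text{ and }\ \mathcal E(b_{pen})>\frac{1+\varepsilon}{\kappa_K(\omega)}\,\mathcal E^*+C\nu\Big\}\to0 .$$

The following remarks interpret the two theorems.

- (*An observable condition*) Algorithm 1 already computes everything needed for $\hat\omega$. The condition $\hat\omega^2\geqslant0.0891$ suffices for every $K$.
- (*The benchmark*) $\mathcal E^*$ is the realized error of the best level at the training size $m$. No level is required to make $\beta$ feasible.
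- (*$\mathcal L_2$ consistency*) If $\sigma$ is bounded and the smallest eigenvalue of $\Sigma$ is bounded away from zero, then $\mathcal E(b_{pen})\to0$ implies $\|b_{pen}-\beta\|\to0$.
- (*Tuning a multiplier*) A minimizer of $\mathrm{eTE}+\lambda\,\mathrm{Pen}(b)$ solves (1) at its own level $c=\mathrm{Pen}(b)$. Theorem 1 holds for all levels at once. It therefore also applies when $\lambda$ is tuned and the refit uses the level reached by a training estimate.
- (*Size of the constant*) Table 1 lists $1/\kappa(\omega)$. It bounds $1/\kappa_K(\omega)$ for all $K$ and is its limit as $K\to\infty$.

**Table 1: Worst-case inflation of the excess error, rounded up**

| eTE/eGE | 0.90 | 0.50 | 0.25 | 0.16 | 0.10 |
|---|---|---|---|---|---|
| $1/\kappa(\omega)$ | 1.001 | 1.051 | 1.295 | 1.805 | 4.874 |

#### 3.2.1 Case: $n\geqslant p$

When $n\geqslant p$, and more generally when $p=O(n)$, a consistent estimate cannot fit a fixed fraction of the noise. The condition on $\hat\omega$ then holds automatically.

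**Corollary 1 (Every penalty).** *Under the assumptions of Theorem 2, suppose $p=O(n)$. Then $\hat\omega\to1$ in probability. For each $\varepsilon>0$ there is $C$ such that, with probability tending to one,*
$$\mathcal E(b_{pen})\leqslant(1+\varepsilon)\,\mathcal E^*+C\nu. \tag{3}$$

#### 3.2.2 Case: $n<p$

For much larger $p$, it is enough that the training estimates have at most $n$ nonzero coefficients. Such minimizers can always be chosen for best subset selection, bridge penalties with $\gamma\leqslant1$, SCAD and MCP.

**Corollary 2 (Sparse penalties).** *Assume A1 to A3 and $n<p$.*

1. *If every $b_c^q$ has at most $n$ nonzero coefficients and $(\mathcal E^*+\nu)\log(ep/n)\to0$ in probability, then the conclusions of Corollary 1 hold.*
2. *Suppose $\beta$ has at most $s$ nonzero coefficients, where $1\leqslant s\leqslant p$ and $s\log(ep/s)\log(ep/n)=o(n)$. For every $\Sigma$, best subset selection tuned over the sizes $0,1,\ldots,n$ satisfies*
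$$\|b_{pen}-\beta\|_\Sigma^2=O_P\big(\sigma^2s\log(ep/s)/n\big).$$

## 4 Worst-case study

The worst cases use a feasible set with two parts. The first is a small ball of very high dimension around $\beta$, which fits much of the noise at little cost in GA. The second is a large set of orthogonal candidates farther from $\beta$. The ball wins on every training set and loses on the whole sample.

**Theorem 3 (Sharpness of the threshold and the constant).** *Let $K\geqslant2$ and $\omega\in(0,1)$, with $\omega\neq\omega_K$. There are models satisfying A1 to A3, with $\Sigma=I$ and $\beta$ feasible, and numbers $e_n\to0$ with $(\log n)/n=o(e_n)$, that have the following properties. The ratio $\hat\omega$ converges to $\omega$ in probability. With probability tending to one, $\mathcal E(b^q_{\hat c})\leqslant e_n$ for every fold $q$, and:*

1. *if $\omega<\omega_K$, then $\mathcal E(b_{pen})$ equals a positive constant;*
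2. *if $\omega>\omega_K$, then $\mathcal E(b_{pen})\geqslant(1-o(1))\,e_n/\kappa_K(\omega)$.*

Thus $\omega_*$ is the smallest threshold that works for all $K$. The examples are worst cases over the penalties allowed by A3, and a particular penalty may behave better.

The same construction shows why step 4 should carry over the level.

**Proposition 3 (Failure of refitting with the same multiplier).** *Let $K\geqslant2$ and $\omega\in(0,1)$. There are models satisfying A1 to A3 and a fixed $\lambda>0$ with the following property. The minimizer of $\mathrm{eTE}+\lambda\,\mathrm{Pen}(b)$ is consistent on every training set, with $\mathrm{eTE}\to\omega^2\sigma^2$ in probability, and is inconsistent on the whole sample.*

## 5 Conclusion

In this paper, we determine when the GA measured by cross-validation passes to the estimate that is reported. For Gaussian designs, the worst-case answer depends only on $K$ and the ratio eTE/eGE. Above the threshold, refitting costs at most an explicit factor, which is close to one unless overfitting is severe. Below the threshold, refitting can destroy consistency.

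The results concern global minimizers, a fixed number of folds and Gaussian covariates. The proofs use compactness, so they give no explicit sample size at which the probability bounds take effect. Growing $K$, non-Gaussian designs and local minimizers are natural subjects for further work.

## Appendix 1

Throughout, $\sigma=1$, the letters $g,g'$ denote independent standard Gaussian vectors, and $C$ may change from line to line.

### Published results used in the proofs

**T1 (Gaussian concentration and the Poincaré inequality).** If $\Phi$ is $r$-Lipschitz, each tail of $\Phi(g)-\mathbb E\Phi(g)$ beyond $x$ has probability at most $e^{-x^2/(2r^2)}$. For locally Lipschitz $\Phi$, $\operatorname{var}\Phi(g)\leqslant\mathbb E\|\nabla\Phi(g)\|^2$.

**T2 (Gaussian comparison; Gordon, 1985; Thrampoulidis et al., 2015).** If $B$ lies in the ball of radius $r$ about the origin, then
$$w(B)-r\sqrt k\leqslant\mathbb E\min_{\|e\|=1}\sup_{h\in B}\langle e,Z_kh\rangle\leqslant\mathbb E\max_{\|e\|=1}\sup_{h\in B}\langle e,Z_kh\rangle\leqslant w(B)+r\sqrt k .$$
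For $x,y$ ranging over compact sets, continuous $\phi$ and real $z$,
$$\mathrm P\{\min_x\max_y[\langle y,Zx\rangle+\phi(x,y)]<z\}\leqslant2\,\mathrm P\{\min_x\max_y[\|x\|\langle g',y\rangle+\|y\|\langle g,x\rangle+\phi(x,y)]\leqslant z\}.$$

**T3 (Majorizing measure theorem; Talagrand, 2014, Chapter 2).** Every finite set $T$ has partitions $\mathcal A_i$, $i\geqslant0$, with $|\mathcal A_i|\leqslant2^{2^i}$, such that $\sum_i2^{i/2}\operatorname{diam}A_i(h)\leqslant Cw(T)$ for all $h\in T$. Here $A_i(h)$ is the cell of $\mathcal A_i$ containing $h$, and $C$ is universal.

**T4 (Ghirlanda–Guerra identities and cascades; Panchenko, 2013b, Theorem 3.2 and Chapter 2).** Let $H$ be a random function on a finite set of unit vectors, both depending on $n$. Let $g_j$, $j\geqslant1$, be independent centered Gaussian processes with covariances $\langle h,h'\rangle^j$, independent of $H$. For $\eta\in[0,3]^{\mathbb N}$, put
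$$P_\eta=n^{3/8}\sum_{j\geqslant1}2^{-j}\eta_jg_j,\qquad W=\sum_he^{H(h)+P_\eta(h)} .$$
Write $\langle\cdot\rangle$ for the average over independent draws $h^1,h^2,\ldots$ from the Gibbs measure $e^{H+P_\eta}/W$. The inner products $Q_{ii'}$ of $h^i$ and $h^{i'}$ are called overlaps.

(a) Suppose $\sup_\eta\mathbb E|\log W-\mathbb E\log W|=O(\sqrt n)$. For all $j\geqslant1$, $l\geqslant2$ and bounded functions $\Phi$ of the overlaps of the first $l$ draws,
$$\Big|\,l\,\mathbb E\langle\Phi Q_{1,l+1}^j\rangle-\mathbb E\langle\Phi\rangle\,\mathbb E\langle Q_{12}^j\rangle-\sum_{i=2}^l\mathbb E\langle\Phi Q_{1i}^j\rangle\Big|\to0 \tag{4}$$
on average over independent $\eta_j$ uniform on $[1,2]$. The cited proof is written for the hypercube but uses only the stated covariances and $Q_{ii}=1$.

(b) Suppose a sequence of overlap arrays converges in law and satisfies (4) for all $j$, $l$ and monomials $\Phi$. Then its limit is also a limit of overlap arrays of Ruelle probability cascades. Each cascade has parameters $0=q_0<\dots<q_r=1$ and $0<\zeta_0<\dots<\zeta_{r-1}<1$.

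(c) For such a cascade and a concave quadratic $\phi_r$, we have $\mathbb E\log\langle e^{\phi_r(g_1)}\rangle=\phi_0(0)$, where
$$\phi_i(x)=\zeta_i^{-1}\log\mathbb E\exp\big\{\zeta_i\phi_{i+1}\big(x+\sqrt{q_{i+1}-q_i}\,N\big)\big\},\qquad N\sim N(0,1).$$

We also use two elementary facts. First, $L_k(T,s)$ is 1-Lipschitz in $s$ and $\sup_T\|h\|$-Lipschitz in $Z_k$. Second, adding a point to a nonempty subset of a finite set $T$ raises its width by at most $\operatorname{diam}T$. So for any $x\in[0,w(T)]$, some subset containing a prescribed point has width within $\operatorname{diam}T$ of $x$. We call this **thinning**.

### Proof of Lemma 1

With $v$ as in Definition 2, put
$$\psi_t(\ell)=\frac{v+t^2v\Lambda(v)}{\ell},\qquad 0<\ell\leqslant\rho_t .$$
Extend it continuously by $\psi_t(0)=0$ and $\psi_t(\ell)=\rho_t$ for $\ell>\rho_t$.

Let $\mu$ be the measure on $[0,1]$ consisting of a unit atom at $0$ plus $t^2$ times Lebesgue measure. For $x=1/v-1$ and $y(q)=1/(1+x(1-q))$, we have $\int y^2d\mu=\ell^2$ and $\int y\,d\mu=\ell\psi_t(\ell)$. Since $\partial_xy=-y(1-y)/x$, the Cauchy–Schwarz inequality gives
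$$x\,\partial_x\log\psi_t=\frac{\int y^2d\mu}{\int y\,d\mu}-\frac{\int y^3d\mu}{\int y^2d\mu}<0\qquad(x>0).$$
Hence $\psi_t$ is strictly increasing on $[0,\rho_t]$.

Differentiation gives $I_t'(\ell)=-\ell(1-v)/(t^2v)$ and $2I_t=(\ell-\psi_t)I_t'$. For any differentiable $f$ with $0<f(r)\leqslant\rho_tr$, it follows that
$$\frac d{dr}\big\{r^2I_t(f/r)\big\}=r\,I_t'(f/r)\,\big\{f'-\psi_t(f/r)\big\}. \tag{5}$$
Define $f_0(r)=rI_t^{-1}(a^2I_t(\omega)/r^2)$ on $[a,1]$. Then $f_0(a)=a\omega$, and (5) gives
$$f_0'=\psi_t(f_0/r),\qquad G(t,\omega)=\int_a^1\psi_t\big(f_0(r)/r\big)\,dr. \tag{6}$$
Also, since $t^2v=\ell^2-v^2$,
$$\psi_t(\ell)-1=\frac{\Lambda(v)(\ell-v)}{\ell}\Big(\ell+v-\frac1{\Lambda(v)}\Big),\qquad \ell-v=\frac{t^2v}{\ell+v}. \tag{7}$$

*Part 1.* Continuity is clear. The ratio $f_0/r$ is at least $\omega$ and increases strictly with $\omega$, so $G$ increases strictly by (6). As $t\to\infty$ with $\ell=\omega$, we have $v\to0$. Thus $G\geqslant(1-a)\Lambda(v)(\omega^2-v^2)/\omega\to\infty$.

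As $t\to0$, (7) gives $\psi_t(\ell)=1+\frac12\kappa(v)t^2+O(t^4)$, uniformly for $\omega\leqslant\ell\leqslant\rho_t$. Hence $f_0(r)=a\omega+r-a+O(t^2)$, and along this curve $v=1-a(1-\omega)/r+O(t^2)$. Substituting into (6) proves (2).

*Part 2.* We have $\Lambda(v)=\int_0^1(1-q+qv)^{-1}dq$, so $\Lambda'(v)>-1/(2v^2)$ for $v<1$. Thus $\kappa'>0$. Since $\kappa(1)=1$ and $\omega\leqslant1-a(1-\omega)/r\leqslant1$, the claims follow.

*Part 3.* By (7), $\psi_t(\ell)\geqslant1$ for $\ell\geqslant\omega_*$. Hence $\omega_K\leqslant\omega_*$.

Conversely, suppose $1-a+a\omega<\omega_*$. The maximum defining $\omega_*$ is attained at $v_*=0.1664\ldots<\omega_*$. Choose $\ell$ strictly between $\max(v_*,1-a+a\omega)$ and $\omega_*$, and choose $t$ with $v_*^2+t^2v_*=\ell^2$. By (7) and monotonicity, $\psi_t<1$ on $[0,\ell]$. The line $a\omega+r-a$ lies below $\ell r$ on $[a,1]$, so $f_0$ stays strictly below this line for $r>a$. Hence $G(t,\omega)<1-a$.

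*Part 4.* Take $\omega'\in(\omega_K,\omega)$. Then $G(t,\omega)>G(t,\omega')\geqslant1-a$ for all $t$. By (2), $\kappa_K(\omega)>\kappa_K(\omega')\geqslant0$. ∎

### A variational lemma

**Lemma 2.** *Let $\chi$ be continuous, concave and nonincreasing on $[0,1]$, with $\chi(1)=0$. Put $y=1/(1+\chi)$ and $\ell^2=\int y^2d\mu$. Then*
$$\ell\,\psi_t(\ell)\leqslant\int y\,d\mu\leqslant\rho_t\,\ell .$$

*Proof.* Write $\rho=\rho_t$. The upper bound is the Cauchy–Schwarz inequality, since $\mu$ has mass $\rho^2$.

For the lower bound, we may assume $v:=y(0)<1$. For $0<z\leqslant1$, put $\chi_z(q)=\chi(0)\min\{1,(1-q)/z\}$ and $y_z=1/(1+\chi_z)$. Then
$$\int y_z^2\,d\mu=\rho^2v^2+t^2zv(1-v),\qquad\int y_z\,d\mu=\rho^2v+t^2zv(\Lambda(v)-1).$$
Concavity gives $\chi\geqslant\chi_1$, so $\rho^2v^2<\ell^2\leqslant v^2+t^2v$. We can therefore choose $z$ with $\int y_z^2\,d\mu=\ell^2$.

The difference $\chi-\chi_z$ is nonpositive on $[0,1-z]$, concave on $[1-z,1]$ and zero at $1$. Hence, for some $q_*$, we have $y\geqslant y_z$ to the left of $q_*$ and $y\leqslant y_z$ to the right. Since $1/(y+y_z)$ is nonincreasing,
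$$\int(y-y_z)\,d\mu=\int\frac{y^2-y_z^2}{y+y_z}\,d\mu\geqslant\frac{\int(y^2-y_z^2)\,d\mu}{(y+y_z)(q_*)}=0 .$$
Eliminating $z$ gives
$$\int y\,d\mu\geqslant\Gamma(v):=\rho^2v+(\ell^2-\rho^2v^2)J(v),\qquad J(v)=\frac{\Lambda(v)-1}{1-v}=\sum_{i\geqslant0}\frac{(1-v)^i}{i+2}.$$

We have $J'<0$ and $v(1-v)J'=2vJ-1$. With $\ell$ held fixed, this gives $\Gamma'(v)=J'(v)(\ell^2-\rho^2v)$. Let $v_0\leqslant v$ solve $v_0^2+t^2v_0=\ell^2$. Since $\ell^2\leqslant\rho^2v_0$, the function $\Gamma$ is nondecreasing on $[v_0,v]$. Finally, $\Gamma(v_0)=\ell\psi_t(\ell)$. ∎

### Proof of Proposition 1

Replacing $T$ by a sufficiently fine net, we may assume that it is finite. It suffices to prove the claims along a further subsequence of any subsequence, so we pass to subsequences freely.

**Step 1: sets with $\log|T|=O(n)$.** Let $\xi_1,\xi_2,\ldots$ be independent centered Gaussian processes on $T$ with covariance $1+\langle h,h'\rangle$. Put
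$$H_k=\sum_{i\leqslant k}\xi_i^2,\qquad F_k=\mathbb E\min_TH_k.$$
Replacing $s_ke_1$ by a standard Gaussian vector changes $D_k$ by $o(\sqrt n)$. With T1, this gives $D_k=\sqrt{F_k}+o(\sqrt n)$ for $k=m,n$. Since $0\leqslant F_{k+1}-F_k\leqslant1+t_n^2$, we may assume that $F_{\lfloor zn\rfloor}/n\to F(z)$ uniformly on $[0,1]$. The limit is nondecreasing and $\rho_t^2$-Lipschitz, with $F(0)=0$.

Fix $\theta>0$. Define $W_k$ and $\langle\cdot\rangle_k$ as in T4, on the set $T/t_n$ with $H=-\theta H_k$. We have $\mathbb E\max|P_\eta|=O(n^{7/8})$, and the entropy of the Gibbs measure lies in $[0,\log|T|]$. Hence, for $k\leqslant n$,
$$\big|\theta^{-1}\mathbb E\log W_k+F_k\big|\leqslant Cn/\theta,\qquad F_k\leqslant\mathbb E\langle H_k\rangle_k\leqslant F_k+Cn/\theta, \tag{8}$$
with $C$ independent of $k$, $\theta$ and $\eta$. The Poincaré inequality gives
$$\operatorname{var}\log W_k\leqslant4\theta^2(1+t_n^2)\,\mathbb E\langle H_k\rangle_k+3n^{3/4}=O(n),$$
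so T4(a) applies.

For $\alpha>0$, define the cost of one more observation with weight $\alpha$:
$$\varphi_k(\alpha)=-\theta^{-1}\,\mathbb E\log\big\langle e^{-\theta\alpha\xi_{k+1}^2}\big\rangle_k .$$
This function is concave, and $0\leqslant\varphi_k'(1)\leqslant\varphi_k(1)\leqslant1+t_n^2$. By definition and by symmetry among the observations,
$$\varphi_k(1)=-\theta^{-1}\mathbb E\log\frac{W_{k+1}}{W_k},\qquad\varphi_k'(1)=\mathbb E\langle\xi_{k+1}^2\rangle_{k+1}=\frac{\mathbb E\langle H_{k+1}\rangle_{k+1}}{k+1}. \tag{9}$$

We claim that, for each $\varepsilon>0$,
$$\ell\psi_t(\ell)-\varepsilon\leqslant\varphi_k(1)\leqslant\rho_t\ell+\varepsilon,\qquad\text{where }\ell^2=\varphi_k'(1), \tag{10}$$
outside a set of $\eta$ whose probability tends to zero, uniformly in $m\leqslant k<n$.

Suppose not. There are only countably many monomials, so by T4(a) we can choose $k_n$ and $\eta_n$ along a subsequence such that (10) fails and all the limits (4) hold. We may also assume that the overlap arrays converge in law.

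Each integer moment of $V=\langle e^{-\theta\alpha\xi^2}\rangle\in(0,1]$ is the expectation of a bounded continuous function of $t_n$ and finitely many overlaps. By Jensen's inequality, $\mathbb E(\log V)^2\leqslant3\theta^2\alpha^2(1+t_n^2)^2$. Therefore $\mathbb E\log V$ converges to a limit determined by $t$ and the limiting law of the array. By T4(b), $\varphi_{k_n}$ converges pointwise to a function $\varphi_\infty$ that is also a pointwise limit of the corresponding functions $\varphi$ for cascades.

For a cascade, $\xi=N+tg_1$ with an independent standard Gaussian $N$. We apply T4(c) using the identity
$$\zeta^{-1}\log\mathbb Ee^{-\zeta A(x+\sqrt\Delta N)^2}=-\frac{Ax^2}{1+2\zeta A\Delta}-\frac{\log(1+2\zeta A\Delta)}{2\zeta}.$$
The recursion starts from $A=\theta\alpha$. Level $i$ adds $2t^2\zeta_i(q_{i+1}-q_i)$ to $1/A$. Summing the logarithmic terms and averaging over $N$ gives
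$$\varphi(\alpha)=\int\frac{\alpha}{1+\alpha\chi(q)}\,d\mu(q),\qquad\chi(q)=2\theta t^2\int_q^1\zeta(q')\,dq',$$
where $\zeta=\zeta_i$ on $[q_i,q_{i+1})$. Since $\zeta$ is increasing, $\chi$ satisfies the conditions of Lemma 2. Moreover, $\varphi(1)=\int y\,d\mu$ and $\varphi'(1)=\int y^2d\mu$. So every cascade satisfies (10) with $\varepsilon=0$.

For cascades, $|\varphi''(\alpha)|\leqslant2\rho_t^2/\alpha$, so $\varphi_\infty$ is differentiable. By concavity, the derivatives at $1$ converge along both approximating sequences. This contradicts the failure of (10) and proves the claim.

Now average (10) over $\eta$, sum over $zn\leqslant k<z'n$, and use (8) and (9). Let $n\to\infty$, then $\varepsilon\to0$, then $\theta\to\infty$. Write $f(r)=\sqrt{F(r^2)}$ and $\ell=f(r)/r$. Since $a^2<z<z'<1$ are arbitrary, we obtain $\ell\psi_t(\ell)\leqslant F'(r^2)\leqslant\rho_t\ell$ for almost every $r\in[a,1]$. Equivalently,
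$$\psi_t(f/r)\leqslant f'\leqslant\rho_t\qquad\text{almost everywhere on }\{f>0\}.$$
The second inequality gives $f(1)-f(a)\leqslant(1-a)\rho_t$.

If $f(a)\geqslant a\omega$, then $f>0$ on $[a,1]$, and $r^2I_t(f/r)$ is nonincreasing by (5). Hence $f\geqslant f_0$, and so $f'\geqslant\psi_t(f_0/r)$. By (6), $f(1)-f(a)\geqslant G(t,\omega)$.

**Step 2: sets with $w(T)=O(\sqrt n)$.** Fix $\delta\in(0,1)$, and let $i_0$ be the least integer with $2^{i_0}\geqslant n$. By T3, each $h\in T$ lies in a cell $A\in\mathcal A_i$ such that
$$i_0\leqslant i\leqslant i_0+C/\delta,\qquad 2^{i/2}\operatorname{diam}A\leqslant\delta\sqrt n .$$
For fixed $\delta$ there are $e^{O(n)}$ such cells, and each has diameter at most $\delta$. Choose a point $h_A$ in each. By thinning, also choose $O(1/\delta)$ subsets of $A$ containing $h_A$, including $A$ itself, whose widths come within $2\delta\sqrt n$ of every number in $[0,w(A)]$.

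For each chosen subset $B$ and for $k=m,n$, T1 and T2 give
$$\Big|\max_{h\in B}\langle e,Z_k(h-h_A)\rangle-w(B)\Big|\leqslant3\delta\sqrt n\qquad\text{for all unit }e, \tag{11}$$
except with probability $2e^{-2\cdot2^i}$. Since $|\mathcal A_i|\leqslant2^{2^i}$, all these events hold together with probability tending to one.

Fix a cell and write $s_ke_1-Z_kh_A=de$, with $d\geqslant0$ and $\|e\|=1$. By (11), $L_k(A,s_k)\geqslant(d-w(A))_+-3\delta\sqrt n$.

For the reverse bound, take $B$ with $|w(B)-\min(d,w(A))|\leqslant2\delta\sqrt n$, and let $h$ attain the maximum in (11) for this $e$. The vector $Z_k(h-h_A)$ has norm at most $w(B)+3\delta\sqrt n$, and its component along $e$ is at least $w(B)-3\delta\sqrt n$. It is therefore within $C\sqrt{\delta n}$ of $w(B)e$. Thus
$$|L_k(A,s_k)-(d-w(A))_+|\leqslant C\sqrt{\delta n},$$
with $C$ independent of $\delta$.

For integers $j\geqslant0$, let $N_j=\{h_A:w(A)\geqslant j\delta\sqrt n\}$. Only $O(1/\delta)$ of these sets are nonempty. Minimizing over the cells and using T1 to pass to expectations, we get
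$$\Big|D_k-\min_j\big(D_k(N_j,s_k)-j\delta\sqrt n\big)_+\Big|\leqslant C\sqrt{\delta n},\qquad k=m,n,$$
for large $n$. Step 1 applies to each nonempty $N_j$. This proves the upper bound up to an error $C\sqrt\delta$.

Suppose now that $\liminf D_m/\sqrt m\geqslant\omega$ and that $\delta$ is small. Then all the positive parts at $k=m$ are strictly positive, and every $N_j$ satisfies the hypothesis of Step 1 with $\omega-C\sqrt\delta$ in place of $\omega$. Each term in the minimum therefore grows by at least $(G(t,\omega-C\sqrt\delta)-o(1))\sqrt n$. Letting $\delta\to0$ proves both bounds.

**Step 3: sets with $w(T)/\sqrt n\to\infty$.** We show that $D_n=o(\sqrt n)$. Since $D_m\leqslant D_n+o(\sqrt n)$, the upper bound is then trivial, and the hypothesis of the lower bound fails.

Suppose $D_n\geqslant\omega\sqrt n$ along a subsequence, for some $\omega\in(0,1]$. Fix an integer $l\geqslant2$, put $N=l^2n$, and thin $T$ to a set $T'$ with $w(T')=\sqrt N+O(1)$. The point of $T'$ that maximizes the first coordinate of $Z_Nh$ shows that
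$$D_N(T',\sqrt N)\leqslant(t+o(1))\sqrt N.$$
On the other hand, $D_n(T',s_n)\geqslant\omega\sqrt n$. Step 2 for the sizes $(n,N)$ gives
$$\liminf D_N(T',\sqrt N)/\sqrt N\geqslant I_t^{-1}\big(I_t(\omega)/l^2\big).$$
The right side tends to $\rho_t>t$ as $l\to\infty$, a contradiction. ∎

### Proof of Proposition 2

Again we take $T$ finite and pass to subsequences freely. Write $t=t_n$. Rescale $T$ to the unit sphere, and put $S_k=s_k/t$, $d_k=D_k/t$ and $w=w(T)$ for the rescaled set. Then $S_k/\sqrt n\to\infty$ and $S_k/n\to0$.

Let $g$ be the first row of $Z_k$ and $Z'$ the remaining rows. The rescaled problem is
$$L_k^2=\min_{h\in T}\big\{(S_k-\langle g,h\rangle)^2+\|Z'h\|^2\big\},\qquad L_k=d_k+O_P(1).$$

**Step 1: first-order behavior.** Let $h^\circ$ maximize $\langle g,h\rangle$. Then $\langle g,h^\circ\rangle=w+O_P(1)$, and $\|Z'h^\circ\|^2\leqslant2n$ with probability tending to one.

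If $w\geqslant S_m$, thinning to width $S_m+O(1)$ would give $d_m=O(\sqrt n)$, contrary to the hypothesis. So $w<S_m$, and $d_k=S_k-w+O(\sqrt n)$ for $k=m,n$. We may therefore assume that $td_k/\sqrt n$ converges to a limit $x_k$, where
$$x_m\geqslant a\omega,\qquad x_n-x_m=1-a .$$
In particular $S_k-w\to\infty$. With probability tending to one, $S_k-\langle g,h\rangle>0$ for every $h\in T$. The minimizer $\hat h$ then satisfies $\|Z'\hat h\|^2\leqslant\|Z'h^\circ\|^2\leqslant2n$.

Fix $\delta\in(0,\omega)$. We treat two cases together:
$$(k,k',U)=(m,n,\,1-a)\qquad\text{or}\qquad(k,k',U)=\big(n,m,\,-(1-a)\kappa_K(\omega-\delta)\big).$$
It suffices to prove
$$d_{k'}\leqslant d_k+S_{k'}-S_k+\tfrac12\big(U+3\delta/x_k+o(1)\big)\,t\sqrt n, \tag{12}$$
because the two cases give the two claims as $\delta\to0$.

**Step 2: magnification.** Along a subsequence, there is $z\in[0,2]$ such that, in the $k$-row problem, the event $|\|Z'\hat h\|^2/n-z|\leqslant\delta$ has probability bounded away from zero. On this event,
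$$S_k-\langle g,\hat h\rangle\leqslant L_k-\frac{\|Z'\hat h\|^2}{2L_k}\leqslant A-\frac{\delta n}{2d_k}+O_P(1),\qquad A:=d_k-\frac{(z-2\delta)n}{2d_k}. \tag{13}$$
The slack $\delta n/(2d_k)$ tends to infinity.

Fix a small $\tau>0$. Put $\epsilon=t/\tau\to0$ and $\bar\epsilon=\sqrt{1-\epsilon^2}$. With an independent Gaussian vector $g'$, set
$$g_0=\bar\epsilon g-\epsilon g',\qquad g_1=\epsilon g+\bar\epsilon g'.$$
These are independent standard Gaussian vectors, and $g=\bar\epsilon g_0+\epsilon g_1$. Define a set that depends only on $g_0$:
$$T'=\{h\in T:\langle g_0,h\rangle\geqslant\bar\epsilon(S_k-A)\}.$$

Since $\langle g',\hat h\rangle=O_P(1)$, (13) shows that, with probability bounded away from zero, $\hat h\in T'$ and
$$\tau^2\big\{(\epsilon S_k-\langle g_1,\hat h\rangle)^2+\|Z'\hat h\|^2\big\}\leqslant(y^2+o(1))\,n,\qquad y:=\sqrt{x_k^2+(z+\delta)\tau^2}.$$
Now $\tau\epsilon S_k=s_k$, and the matrix with rows $g_1$ and $Z'$ is independent of $T'$. By T1 conditionally on $g_0$, there is a set of values of $g_0$, with probability bounded away from zero, on which
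$$D_k(\tau T',s_k)\leqslant(y+o(1))\sqrt n .$$

**Step 3: changing the sample size.** Proposition 1 holds for all sequences of sets, so it applies to $\tau T'$ uniformly over these values of $g_0$. It gives $D_{k'}(\tau T',s_{k'})\leqslant(y'+o(1))\sqrt n$, where
$$y'=y+(1-a)\rho_\tau\ \text{ in the first case},\qquad y'=y-G(\tau,\omega-\delta)\ \text{ in the second}.$$
In the second case, the hypothesis of Proposition 1 can fail only when $D_m(\tau T',s_m)<(\omega-\delta)\sqrt m$. The bound then holds anyway for small $\tau$, because $y'\to x_m\geqslant a\omega$ as $\tau\to0$.

By (2), in both cases,
$$y'^2=x_{k'}^2+\tau^2x_{k'}\Big(U+\frac{z+\delta}{x_k}\Big)+o(\tau^2)\qquad(\tau\to0). \tag{14}$$

**Step 4: returning to the original scale.** Now let $g_1$ and $Z'$ be the rows of a $k'$-row Gaussian matrix independent of $g_0$, and put $g=\bar\epsilon g_0+\epsilon g_1$. With probability bounded away from zero, some $h\in T'$ satisfies
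$$(\epsilon S_{k'}-\langle g_1,h\rangle)^2+\|Z'h\|^2\leqslant(y'^2/\tau^2+o(1))\,n$$
and
$$0<S_{k'}-\langle g,h\rangle\leqslant\bar\epsilon\cdot\bar\epsilon(A+S_{k'}-S_k)+\epsilon\,(\epsilon S_{k'}-\langle g_1,h\rangle).$$
Apply the Cauchy–Schwarz inequality to the last expression. Since $L_{k'}^2=d_{k'}^2+o_P(n)$, we obtain
$$d_{k'}^2\leqslant(1-\epsilon^2)(A+S_{k'}-S_k)^2+ny'^2/\tau^2+o(n).$$

Put $d_*=d_k+S_{k'}-S_k=(x_{k'}+o(1))\sqrt n/t$. The first term on the right equals
$$d_*^2-(z-2\delta)\,n\,x_{k'}/x_k-n\,x_{k'}^2/\tau^2+o(n).$$
After substituting (14), the terms in $z$ and in $\tau^{-2}$ cancel. Letting $n\to\infty$ and then $\tau\to0$ gives
$$\limsup\,(d_{k'}^2-d_*^2)/n\leqslant x_{k'}(U+3\delta/x_k).$$
Dividing by $d_{k'}+d_*=(2x_{k'}+o(1))\sqrt n/t$ proves (12). ∎

### Proof of Theorem 1

Write $X=Z\Sigma^{1/2}$ and $h=\Sigma^{1/2}(b-\beta)$. The residual is then $u-Zh$, and $\mathcal E(b)=\|h\|^2$.

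Let $s_k$ be the norm of the first $k$ errors. By the law of large numbers, there is a deterministic $\delta_n\to0$ such that $|s_k/\sqrt k-1|\leqslant\delta_n$ for $k=m,n$, with probability tending to one. Condition on such a $u$. In this proof, $L_k(T)$ denotes the infimum over $T$ of the residual norm on the first $k$ observations. Its conditional mean is $D_k(T,s_k)$.

By Lemma 1, choose $R'>2R+1$ such that $G(t,\omega)>R+5$ for all $t\geqslant R'-1$.

**Step 1: shells.** Put $t_0=\sqrt{(\log n)/n}$ and $t_j=t_0(1+1/n)^j$. Consider the $O(n\log n)$ indices with $t_j\leqslant R'+1$. Let $T_{c,j}$ be the set of $h$ that are feasible at level $c$ and satisfy
$$t_j\leqslant\sqrt{\|h\|^2+t_0^2}<t_{j+1}.$$
Empty sets are ignored.

Map $T_{c,j}$ into the sphere of radius $t_j$ in $\mathbb R^{p+1}$ by appending the coordinate $t_0$ and rescaling. Appending the coordinate replaces $s_k$ by $\|s_ke_1-t_0g\|$. This changes $D_k$ by at most $2t_0+kt_0^2/s_k\leqslant Ct_0^2\sqrt n$. Rescaling each point by a factor $z$ with $|z-1|\leqslant1/n$ changes $D_k$ by $O(n^{-1/2})$, because
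$$\|se_1-zZh\|\leqslant z\|se_1-Zh\|+|1-z|s.$$

**Step 2: concentration for all levels.** For fixed $j$ and $k$, the variable $L_k(T_{c,j})$ is monotone in $c$ and $t_{j+1}$-Lipschitz in $Z$. Its mean lies in $[0,C\sqrt n]$.

Cut this range into $O(n)$ intervals of length $n^{-1/2}$, and group the levels by the interval containing the mean. The supremum and infimum over a group are monotone limits. They have the same Lipschitz constant, and their means lie in the closure of the same interval. By T1 and a union bound, with probability at least $1-1/n$,
$$|L_k(T_{c,j})-D_k(T_{c,j},s_k)|\leqslant Ct_jt_0\sqrt n\qquad\text{for all }c,\ j\text{ and }k=m,n. \tag{15}$$

**Step 3: growth of each shell.** Fix $\varepsilon'>0$. On the event (15), for large $n$, every shell with $L_m(T_{c,j})\geqslant\omega\sqrt m$ satisfies
$$G(t_j,\omega)-(1-a)-r_j\leqslant\frac{L_n(T_{c,j})-L_m(T_{c,j})-(s_n-s_m)}{\sqrt n}\leqslant\frac{1-a}2\,t_j^2+r_j, \tag{16}$$
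where $r_j=\varepsilon't_j^2+C_{\varepsilon'}t_0^2$.

To prove this, first consider the same inequalities for the means $D_k$ of the spherical sets of Step 1, with $\varepsilon't_j^2/2$ in place of $r_j$. These sets satisfy $D_m\geqslant(\omega-o(1))\sqrt m$ uniformly. Any sequence of violations has a subsequence whose radii converge. A positive limit contradicts Proposition 1, since $\rho_t\leqslant1+t^2/2$. A zero limit contradicts Proposition 2 and (2), since $t_j\sqrt n\geqslant\sqrt{\log n}$.

Step 1, (15) and the inequality $Ct_jt_0\leqslant\varepsilon't_j^2/2+C_{\varepsilon'}t_0^2$ now give (16).

Fix a level as in the theorem. Every shell at this level has $L_m\geqslant\omega\sqrt m$, so (16) applies to all of them.

**Step 4: the refit satisfies $\|h_{full}\|\leqslant R'$.** Under A3(b) this is immediate.

Under A3(a), the segment from $0$ to $b_{full}$ is feasible. The residual norm is at most $\|Y\|$ at both ends, and hence along the whole segment. Also $\|Y\|\leqslant(R+2)\sqrt n$ with probability tending to one.

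If $\|h_{full}\|>R'$, the segment contains a point with $\|h\|=R'$. For the shell of that point, the middle term of (16) is at most $R+2$. The left side exceeds $R+3$ when $\varepsilon'$ is small and $n$ is large. This is a contradiction.

**Step 5: comparing the two shells.** Take $\delta\leqslant1$, and let $i$ and $j$ index the shells containing $h_{train}$ and $h_{full}$. By optimality,
$$L_m(T_{c,i})\leqslant L_m(T_{c,j}),\qquad L_n(T_{c,j})\leqslant L_n(T_{c,i}).$$
Hence (16) gives
$$G(t_j,\omega)-(1-a)\leqslant\frac{1-a}2\,t_i^2+\varepsilon'(t_i^2+t_j^2)+2C_{\varepsilon'}t_0^2. \tag{17}$$

By parts 1 and 4 of Lemma 1, there is $c_0>0$ such that $G(t,\omega)-(1-a)\geqslant c_0t^2$ on $(0,R'+1]$. For $\varepsilon'\leqslant c_0/2$, (17) gives $t_j^2\leqslant C(t_i^2+t_0^2)$. So $t_j$ is as small as we wish when $\delta$ is small and $n$ is large.

By (2), the left side of (17) is then at least $\big(\tfrac12(1-a)\kappa_K(\omega)-\varepsilon'\big)t_j^2$. Finally,
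$$t_i^2\leqslant\mathcal E(b_{train})+t_0^2,\qquad\mathcal E(b_{full})\leqslant(1+1/n)^2t_j^2.$$
Choosing $\varepsilon'$ small, and then $\delta$ small, proves the theorem. ∎

### Proof of Theorem 2

Condition on $u$, with $\|u\|^2\leqslant2n$, and on the training set of fold $q$. Put $t^2=\mathcal E(b_c^q)$. The residual vector on fold $q$ is $u^q-tg$, where $u^q$ contains the errors of that fold. By Gaussian and chi-squared tail bounds,
$$\Big|\frac Kn\big(\|u^q-tg\|^2-\|u^q\|^2\big)-t^2\Big|\leqslant C\sqrt\nu\,(t^2+t),$$
except with probability $1/(nMK)$.

Write $\bar{\mathcal E}(c)=K^{-1}\sum_q\mathcal E(b_c^q)$ and fix $\varepsilon'\in(0,1/3)$. By a union bound, with probability tending to one,
$$\big|\mathrm{eGE}(c)-\|u\|^2/n-\bar{\mathcal E}(c)\big|\leqslant\varepsilon'\bar{\mathcal E}(c)+C\nu$$
for every $c$ on the grid. It follows that
$$\bar{\mathcal E}(\hat c)\leqslant(1+3\varepsilon')\,\mathcal E^*+C\nu, \tag{18}$$
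and that $\mathrm{eGE}(\hat c)\to1$ in probability.

Fix $\omega'\in(\omega_K,\omega)$. Outside an event of vanishing probability, $\hat\omega\geqslant\omega$ implies $\mathrm{eTE}_q(\hat c)\geqslant\omega'^2$ for every $q$. Some fold has $\mathcal E(b^q_{\hat c})\leqslant\bar{\mathcal E}(\hat c)=o_P(1)$. With probability tending to one, Theorem 1 holds for all $K$ training sets and all levels at once, so it applies to that fold. Combine it with (18), taking $\omega'$ close to $\omega$ and $\varepsilon'$ small. ∎

### Proof of Corollaries 1 and 2

By (18), the vectors $h^q=\Sigma^{1/2}(b^q_{\hat c}-\beta)$ satisfy $\|h^q\|^2\leqslant C(\mathcal E^*+\nu)$ with probability tending to one. It suffices to show that $\|Zh^q\|=o_P(\sqrt n)$. Then every $\mathrm{eTE}_q(\hat c)$ tends to one, so $\hat\omega\to1$. Theorem 2 with $\omega$ close to one gives (3).

For Corollary 1, the operator norm of $Z$ is $O_P(\sqrt n+\sqrt p)=O_P(\sqrt n)$, which is enough.

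For part 1 of Corollary 2, $h^q$ lies in one of at most $(ep/n)^n$ fixed subspaces of dimension at most $n+1$. By T1, T2 and a union bound, $\|Zh\|\leqslant C\sqrt{n\log(ep/n)}\,\|h\|$ on all of them, with probability tending to one. This proves part 1.

For part 2, consider the level $c=s$. Each training estimate has $h$ in one of at most $(ep/s)^s$ fixed subspaces of dimension at most $s+1$. The same argument gives, on all these subspaces and with probability tending to one,
$$\|Z_mh\|^2\geqslant m\|h\|^2/4,\qquad\langle u,Z_mh\rangle\leqslant C\sqrt{ms\log(ep/s)}\,\|h\|,$$
where $u$ is restricted to the training set. Since $\beta$ is feasible, $\|Z_mh\|^2\leqslant2\langle u,Z_mh\rangle$. Hence $\mathcal E^*=O_P(s\log(ep/s)/n)$. Also $\nu=O((\log n)/n)$ and $\log n\leqslant s\log(ep/s)$. Part 1 now gives the rate.

Lastly, we justify the remark preceding Corollary 2. If a minimizer has more than $m$ nonzero coefficients, some direction within its support leaves the training fit unchanged. The listed constraints can be written using sums of concave nondecreasing functions of the $|b_j|$. Moving along this direction with a suitable sign therefore sets a coefficient to zero without raising the penalty. We repeat until at most $m$ nonzero coefficients remain. ∎

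### Proof of Theorem 3

Take $\beta=0$ and $\Sigma=I$. For now, fix $t>0$ and a small $\tau>0$ such that
$$G(t,\omega)<(1-a)\rho_\tau. \tag{19}$$
By continuity, choose $\omega'\in(\omega,1)$ with
$$a\omega'+G(t,\omega')<a\omega+(1-a)\rho_\tau. \tag{20}$$

Let $T_1$ be the ball of radius $\tau$ about the origin in dimension $d=\lfloor m(\rho_\tau-\omega)^2/\tau^2\rfloor$. Let $T_2$ consist of $\lceil e^{mI_t(\omega')}\rceil$ orthogonal vectors of length $t$ in further coordinates. Let the penalty be $0$ on $T_1\cup T_2$ and $\infty$ elsewhere. Then A3(b) holds, and every level has the same feasible set.

**The ball.** By T2,
$$L_k(T_1)\geqslant\min_{0\leqslant r\leqslant\tau}\big(\rho_r\sqrt k-r\sqrt d\big)-o_P(\sqrt n).$$
For small $\tau$ we have $\sqrt d>\tau\sqrt n$, so the minimum is attained at $r=\tau$. Conversely, the distance to the convex set $Z_kT_1$ equals
$$\Big(-\min_{\|e\|=1}\max_{\|h\|=\tau}\langle e,Z_kh-u\rangle\Big)_+ .$$
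By T2, this is at most $(\rho_\tau\sqrt k-\tau\sqrt d)_++o_P(\sqrt n)$. Therefore, in probability,
$$L_m(T_1)/\sqrt m\to\omega,\qquad L_n(T_1)/\sqrt n\to a\omega+(1-a)\rho_\tau. \tag{21}$$

**The orthogonal set.** Given $u$, the residual norms of the points of $T_2$ are independent copies of $\|u-tg\|$. Rotate $u$ to a constant vector, whose entries tend to one. For $0<\ell<\rho_t$, Cramér's theorem gives
$$-\frac1k\log\mathrm P\{\|u-tg\|\leqslant\ell\sqrt k\mid u\}\to\sup_{\theta\geqslant0}\Big\{\frac{\theta}{1+2\theta t^2}+\frac12\log(1+2\theta t^2)-\theta\ell^2\Big\}=I_t(\ell).$$
The supremum is attained at $1/(1+2\theta t^2)=v$. Taking the minimum of the independent copies gives, in probability,
$$L_m(T_2)/\sqrt m\to\omega',\qquad L_n(T_2)/\sqrt n\to I_t^{-1}\big(a^2I_t(\omega')\big)=a\omega'+G(t,\omega').$$

**Comparison.** Since $\omega<\omega'$, all $K$ training estimates lie in $T_1$ with probability tending to one. Their excess errors are at most $\tau^2$, their training errors tend to $\omega^2$, and their eGE lies in $[1,1+\tau^2]$ up to $o_P(1)$. By (20), the refit lies in $T_2$ with probability tending to one, and its excess error is then $t^2$.

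If $\omega<\omega_K$, monotonicity of $G$ gives a fixed $t$ with $G(t,\omega)<1-a$. Then (19) holds for every $\tau$.

If $\omega>\omega_K$, take $t^2=(1-\varepsilon)\tau^2/\kappa_K(\omega)$ for $\varepsilon\in(0,1)$. By (2), condition (19) holds for all small $\tau$.

By a diagonal argument, we may let $\tau=\tau_n$ tend to zero slowly, together with $\varepsilon$ in the second case. We take the convergence slow enough that $(\log n)/n=o(\tau_n^2)$. Setting $e_n=\tau_n^2$ proves both parts. ∎

### Proof of Proposition 3

Use the ball $T_1$ above, with $\tau_n\to0$ slowly. Let the penalty equal $1$ on $T_1$, $0$ at one point $h_0$ of norm one, and $\infty$ elsewhere.

By (21), the smallest training error over the ball tends to $\omega^2$ on each training set. On the whole sample it tends to $\omega_+^2$, where $\omega_+=1-a+a\omega>\omega$. The training error of $h_0$ tends to $2$ in both cases.

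Choose $\lambda\in(2-\omega_+^2,\,2-\omega^2)$. With probability tending to one, every training set selects a point of $T_1$ and the whole sample selects $h_0$. ∎
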